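\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OCE}{\mathrm{OCE}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Regret Bounds for Markov Decision\\[3pt]
Processes with Recursive Optimized Certainty Equivalents}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Xu, Gao and He bounded the regret of optimistic value iteration in episodic Markov decision processes with recursive optimized certainty equivalents (OCEs). Their analysis changes the probability measure along each trajectory. We give a short proof of the same bound, for the same algorithm and the same utility functions, that works under the true measure throughout. The OCE is Lipschitz in $L^2$, with constant the square root of the largest slope of the utility, and the triangle inequality turns this fact into a scalar recursion for the value gaps. The only concentration inequality needed is Hoeffding's. We also give a short derivation of the accompanying minimax lower bound.
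\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL) with a recursive criterion, a risk measure takes the place of the expectation in the Bellman equation. A convenient family of such measures is the optimized certainty equivalent (OCE) of \citet{BT}. It is indexed by a concave utility function $u$, and it contains conditional value-at-risk (CVaR) and the entropic risk. For this family, \citet{XGH} introduced the OCE-VI algorithm. Their main theorem says that with $S$ states, $A$ actions and horizon $H$, its expected regret over $K$ episodes is
\begin{equation}\label{eq:target}
\tilde{\mathcal O}\Bigg(\sum_{h=1}^H |u(-H+h)|\,S\sqrt{AK\prod_{i=1}^{h-1}u'_-(-H+i)}\Bigg).
\end{equation}

The delicate feature of \eqref{eq:target} is that the product of slopes lies under the square root. Passing an error from one step to the next in $L^1$ costs a full factor $u'_-$, which is too much. To save the square root, \citet{XGH} select subgradients of $u$ through a first-order condition and use them to define new transition kernels. They then prove a simulation lemma for the resulting state-action distributions, and return to the true measure by estimating products of Radon--Nikodym derivatives.

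In this paper we pass the error from step to step in $L^2$. One step then costs only $\sqrt{u'_-}$, by the elementary inequality $(z-t)_+\le z^2/(4t)$, and none of the above constructions is needed. The same choice of norm simplifies the statistical part. The model error enters only through its second moment, so a variance computation replaces the concentration bound for empirical distributions.

\subsection{Related Work}

The change of measure originates with \citet{Du}, who treat iterated CVaR, and \citet{XGH} extend it to all OCEs. The work closest to ours is \citet{LL}. For Lipschitz risk measures they derive a recursion for the value gaps under the true measure, and they split the gap in the same way as we do. Their recursion is in $L^1$, so their bound contains $\prod_i u'_-(-H+i)$ in place of its square root. They attribute this loss to the absence of a change of measure. Our proof shows that a change of norm suffices. More recent studies of recursive OCEs concern generative models \citep{MT} and offline data \citep{Wang}, rather than online regret.

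Several of our ingredients are known. The optimism argument follows \citet{Azar}. Comparing two OCEs at the maximizer of one of them is taken from \citet{XGH}, and drawing the samples in advance is a standard device for bandits \citep[Section 4.6]{LS}. The truncation behind our $L^2$ estimate is the classical way to interpolate an order-preserving map between $L^1$ and $L^\infty$; see \citet{CFK} and the references there. It is also akin to the clipping of \citet{SJ}. The estimate itself could alternatively be deduced from the subgradient inequality of \citet{XGH} by Cauchy--Schwarz. Our contribution is to base the whole regret recursion on it. For the lower bound we keep the instances of \citet{Dom}, as modified by \citet{XGH}, and the usual testing argument.

\textbf{Paper Organization.} Sections~\ref{sec:form} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:res} states the results, Section~\ref{sec:sketch} outlines the main argument, and Section~\ref{sec:conc} concludes. Appendices~\ref{app:A} and~\ref{app:B} contain the entire proof of the upper bound. Appendix~\ref{app:C}, which is independent of them, proves the lower bound.

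\section{Problem Formulation}\label{sec:form}

\subsection{The Optimized Certainty Equivalent}

Throughout, $u:\mathbb R\to[-\infty,\infty)$ is concave, nondecreasing and upper semicontinuous, with $u(0)=0$ and $1\in\partial u(0)$. In particular $u(x)\le x$ for all $x$. For a distribution $p$ on a finite set $\cS$ and a function $f:\cS\to\mathbb R$, put
\[
\OCE_p(f)=\sup_{\lambda\in\mathbb R}\big\{\lambda+E_p[u(f-\lambda)]\big\}.
\]
Directly from the definition, $\OCE_p$ is monotone in $f$, and $\OCE_p(c)=c$ for constants $c$. We write $x_+=\max\{x,0\}$ and
\[
U_h=|u(-H+h)|,\qquad L_h=u'_-(-H+h),
\]
where $u'_-$ is the left derivative. Note that $U_h\ge H-h$ and $L_h\ge1$.

\subsection{Episodic MDPs with Recursive OCE}

A Markov decision process (MDP) $\mathcal M$ has a state set $\cS$ of size $S$, an action set of size $A$, known rewards $r_h(s,a)\in[0,1]$ and unknown transition laws $P_h(\cdot|s,a)$, for $1\le h\le H$. A policy $\pi$ assigns an action $\pi_h(s)$ to each step and state. Starting from $V^\pi_{H+1}=V^*_{H+1}=0$, the value of $\pi$ and the optimal value are given by
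\begin{align*}
Q_h^\pi(s,a)&=r_h(s,a)+\OCE_{P_h(\cdot|s,a)}(V^\pi_{h+1}),& V_h^\pi(s)&=Q_h^\pi(s,\pi_h(s)),\\
Q_h^*(s,a)&=r_h(s,a)+\OCE_{P_h(\cdot|s,a)}(V^*_{h+1}),& V_h^*(s)&=\max_aQ_h^*(s,a).
\end{align*}
By monotonicity all four functions take values in $[0,H-h+1]$.

In episode $k$ an algorithm uses its past observations to choose a policy $\pi^k$. It runs $\pi^k$ from the initial state $s_1^k=s_1$ and observes the states and actions $(s_h^k,a_h^k)$. Its expected regret is
\[
\Reg(\mathcal M,\mathbf{algo},K)=E\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).
\]

\section{The OCE-VI Algorithm}\label{sec:alg}

Fix $\delta\in(0,1)$ and let $\iota=\log(SAHK/\delta)$. Let $N_h^k(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$, and let $\hat P_h^k(\cdot|s,a)$ be the empirical law of the states that followed these visits. In episode $k$, the algorithm of \citet{XGH} sets $\hat V_{H+1}^k=0$ and works backward in $h$. If $N_h^k(s,a)=0$, it sets $\hat Q_h^k(s,a)=H-h+1$. Otherwise it sets
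\begin{equation}\label{eq:alg}
\hat Q_h^k(s,a)=\min\Bigg\{r_h(s,a)+\OCE_{\hat P_h^k(\cdot|s,a)}(\hat V_{h+1}^k)+U_h\sqrt{\frac{2\iota}{N_h^k(s,a)}},\ H-h+1\Bigg\}.
\end{equation}
Then $\hat V_h^k(s)=\max_a\hat Q_h^k(s,a)\in[0,H-h+1]$, and $\pi_h^k(s)$ is a maximizing action.

\section{Main Results}\label{sec:res}

The first theorem is the upper bound of \citet[Theorem 1]{XGH}, with explicit constants.

\begin{theorem}\label{thm:upper}
For every MDP with $H\ge2$, every $K\ge1$ and every $\delta\in(0,1)$,
\[
\Reg(\mathcal M,\textup{\textbf{OCE-VI}},K)\le4\sqrt{SAK(S+\iota)\log(3K)}\;\sum_{h=1}^{H-1}U_h\sqrt{\prod_{i=1}^{h-1}L_i}\;+\;\delta KH.
\]
In particular, the choice $\delta=1/(2KH)$ gives \eqref{eq:target}.
\end{theorem}

\begin{remark}
The case $H=1$ is degenerate. There \eqref{eq:target} vanishes, while the rule for unvisited pairs may try each action once, at a total cost of at most $A-1$. If one instead sets $\hat Q_H^k=r_H$ for all pairs, as the analysis of \citet{XGH} in effect does, the regret for $H=1$ is zero. Our proof covers both conventions for the last step.
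\end{remark}

The second theorem is the lower bound of \citet[Theorem 2]{XGH}, under their assumption, with $12$ in place of their constant $18$. As in their construction, the MDP depends on $K$.

\begin{assumption}\label{ass}
$S\ge6$, $A\ge2$, $S=3+\frac{A^d-1}{A-1}$ for an integer $d$, and $H\ge c_2d$ for a constant $c_2>2$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, let $c_1\ge4$, and put $M=(1-2/c_2)H$. Suppose that
\begin{equation}\label{eq:foc}
1\in\Big(1-\frac2{c_1}\Big)\partial u(M-\lambda^*)+\frac2{c_1}\partial u(-\lambda^*).
\end{equation}
Then for every algorithm and every $K\ge c_1HSA/(2c_2)$, some MDP $\mathcal M$ satisfies
\[
\Reg(\mathcal M,\mathbf{algo},K)\ge\frac{u(M-\lambda^*)-u(-\lambda^*)}{12\sqrt{c_1c_2}}\sqrt{SAHK}.
\]
\end{theorem}

\subsection{Comparisons to Related Work}

Theorem~\ref{thm:upper} loses nothing in the logarithmic factors. The explicit bound in \citet{XGH} has the product $S\iota$ where ours has the sum $S+\iota$.

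The gain of a square root over \citet{LL} does not depend on concavity. Suppose a functional $\rho$ is monotone, satisfies $\rho(f+t)=\rho(f)+t$, and is $L$-Lipschitz in $L^1(p)$ on functions with values in $[0,m]$. For two such functions $f,g$ and any $t>0$,
\[
\rho(f)\le t+\rho(\max\{f-t,g\})\le\rho(g)+t+L\,E_p[(f-g-t)_+].
\]
This is all that the proof of our $L^2$ estimate, Lemma~\ref{lem}(c), uses. The estimate therefore holds for every such $\rho$.

\section{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:sketch}

For a sequence $X=(X^1,\dots,X^K)$ of random variables, one for each episode, define the norm
\begin{equation}\label{eq:norm}
\|X\|=\Big(E\sum_{k=1}^K(X^k)^2\Big)^{1/2}.
\end{equation}
We apply it to the gaps $D_h^k=(\hat V_h^k-V_h^{\pi^k})_+(s_h^k)$.

\smallskip\noindent\textbf{Step 1: Optimism.} With probability at least $1-\delta$, we have $\hat V^k\ge V^*$ for all $k$. The regret is therefore at most $\sqrt K\|D_1\|+\delta KH$.

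\smallskip\noindent\textbf{Step 2: Bounding the estimation error.} At a given step, each state-action pair is played at most once with each value of its counter. The bonus and the model error therefore have norm $O(CU_h)$, where $C^2=SA(S+\iota)\log(3K)$.

\smallskip\noindent\textbf{Step 3: Bounding the gaps.} The $L^2$ estimate for the OCE and the triangle inequality give $\|D_h\|\le3CU_h+\sqrt{L_h}\,\|D_{h+1}\|$. Unrolling this recursion proves the theorem.

\section{Conclusion and Future Work}\label{sec:conc}

The regret bound for OCE-VI follows from one recursion for the mean-square value gaps under the true dynamics. This argument does not narrow the polynomial gap in $S$ or the exponential gap in $H$ between Theorems~\ref{thm:upper} and~\ref{thm:lower}. Since the recursion needs only a bound on the sum of squared one-step errors, it may also be useful with function approximation.

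\appendix

\section{A Preliminary Lemma}\label{app:A}

\begin{lemma}\label{lem}
Let $m>0$, $U=|u(-m)|<\infty$ and $L=u'_-(-m)$. Let $p,q$ be distributions on $\cS$, and let $f,g:\cS\to[0,m]$.
\begin{itemize}
\item[(a)] There is a function $\phi:\cS\to[0,U]$, determined by $p$ and $f$ and not depending on $q$, such that
\[
\OCE_p(f)-\OCE_q(f)\le E_p[\phi]-E_q[\phi]\le U\|p-q\|_1.
\]
\item[(b)] $\OCE_p(f)-\OCE_p(g)\le U\,p(f\ne g)$.
\item[(c)] If $L<\infty$, then $\OCE_p(f)-\OCE_p(g)\le\sqrt{L\,E_p[(f-g)_+^2]}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x\in[0,m]$, the concave function $\lambda\mapsto\lambda+u(x-\lambda)$ is maximal at $\lambda=x$. It is thus nondecreasing for $\lambda\le0$ and nonincreasing for $\lambda\ge m$. Hence the supremum defining $\OCE_p(f)$ can be restricted to $[0,m]$, where by upper semicontinuity it is attained at some $\lambda$.

Put $\psi(x)=u(x-\lambda)-u(-\lambda)$. For $x\in[0,m]$, monotonicity and concavity give $0\le\psi(x)\le\psi(m)\le u(0)-u(-m)=U$. Using the point $\lambda$ in the supremum defining $\OCE_q(g)$, we get
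\[
\OCE_p(f)-\OCE_q(g)\le E_p[\psi(f)]-E_q[\psi(g)].
\]
Taking $g=f$ and $\phi=\psi(f)$ gives (a). Taking $q=p$ gives (b).

For (c), let $t>0$ and use the point $\lambda-t$ in the supremum defining $\OCE_p(g)$. We have $u(x)-u(y)\le L(x-y)_+$ for $x,y\ge-m$, and $(z-t)_+\le z_+^2/(4t)$ for all real $z$. Therefore
\begin{align*}
\OCE_p(f)-\OCE_p(g)&\le t+E_p[u(f-\lambda)-u(g-\lambda+t)]\\
&\le t+L\,E_p[(f-g-t)_+]\le t+\frac{L}{4t}E_p[(f-g)_+^2].
\end{align*}
The infimum over $t>0$ is the claimed bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:B}

We may assume that $U_1,\dots,U_{H-1}$ and $L_1,\dots,L_{H-2}$ are finite, since otherwise the bound is infinite. At step $h<H$, we always use Lemma~\ref{lem} with $m=H-h$.

For each $(h,s,a)$, independently draw in advance $K$ independent states from $p=P_h(\cdot|s,a)$, and let the $n$th visit to $(s,a)$ at step $h$ move to the $n$th of them. This does not change the law of the interaction. Write $\hat p_n$ for the empirical law of the first $n$ draws. Then $\hat P_h^k(\cdot|s,a)=\hat p_n$ when $N_h^k(s,a)=n\ge1$.

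\medskip\noindent\textbf{Step 1: Optimism.}
By the inequality of \citet{Hoef}, an average of $n$ i.i.d.\ variables in $[0,U]$ falls more than $Ux$ below its mean with probability at most $e^{-2nx^2}$. Fix $(h,s,a,n)$ with $h<H$ and $1\le n\le K$. Apply this inequality to the nonrandom function $\phi$ that Lemma~\ref{lem}(a) assigns to $p$ and $V_{h+1}^*$. It shows that
\begin{equation}\label{eq:good}
\OCE_p(V_{h+1}^*)\le\OCE_{\hat p_n}(V_{h+1}^*)+U_h\sqrt{2\iota/n}
\end{equation}
fails with probability at most $e^{-4\iota}\le\delta/(SAHK)$. For $h=H$, both sides of \eqref{eq:good} are zero. So with probability at least $1-\delta$, it holds for all $(h,s,a,n)$.

On that event, $\hat V_{h+1}^k\ge V_{h+1}^*$ implies $\hat Q_h^k\ge Q_h^*$, by \eqref{eq:alg}, monotonicity and $Q_h^*\le H-h+1$. Backward induction gives $\hat V_1^k\ge V_1^*$ for all $k$. Off that event, each episode costs at most $H$. With $D_h^k=(\hat V_h^k-V_h^{\pi^k})_+(s_h^k)$ and the norm \eqref{eq:norm}, Cauchy--Schwarz now gives
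\begin{equation}\label{eq:regret}
\Reg(\mathcal M,\textbf{OCE-VI},K)\le E\sum_{k=1}^KD_1^k+\delta KH\le\sqrt K\,\|D_1\|+\delta KH.
\end{equation}
The event plays no further role.

\medskip\noindent\textbf{Step 2: Bounding the estimation error.}
Define
\[
z_h(s,a,0)=2,\qquad z_h(s,a,n)=\sqrt{2\iota/n}+\|\hat p_n-p\|_1\quad(n\ge1),
\]
and let $Z_h^k=z_h\big(s_h^k,a_h^k,N_h^k(s_h^k,a_h^k)\big)$. For fixed $n\ge1$,
\[
E\|\hat p_n-p\|_1^2\le S\sum_{s'}\operatorname{Var}\big(\hat p_n(s')\big)\le S/n.
\]
Each visit increases the counter, so at step $h$ each triple $(s,a,n)$ occurs in at most one episode. With $C=\sqrt{SA(S+\iota)\log(3K)}$, it follows that
\begin{equation}\label{eq:Z}
\|Z_h\|^2\le\sum_{s,a}\sum_{n=0}^{K}E\big[z_h(s,a,n)^2\big]\le SA\Big(4+\sum_{n=1}^K\frac{4\iota+2S}{n}\Big)\le(3C)^2.
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding the gaps.}
Let $h<H$ and $p=P_h(\cdot|s_h^k,a_h^k)$. Then
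\begin{equation}\label{eq:split}
D_h^k\le U_hZ_h^k+T_h^k,\qquad\text{where}\quad T_h^k=\big(\OCE_p(\hat V_{h+1}^k)-\OCE_p(V_{h+1}^{\pi^k})\big)_+.
\end{equation}
If $N_h^k(s_h^k,a_h^k)\ge1$, this follows by subtracting the Bellman equation of $\pi^k$ from \eqref{eq:alg} and using Lemma~\ref{lem}(a) to replace the empirical law by $p$. Otherwise it holds because $D_h^k\le H-h+1\le2U_h$.

Condition on the observed history $\mathcal F_h^k$ up to $(s_h^k,a_h^k)$. The functions $\hat V_{h+1}^k$ and $V_{h+1}^{\pi^k}$ are then fixed, and $s_{h+1}^k$ has law $p$. For $h\le H-2$, Lemma~\ref{lem}(c) therefore says that
\[
(T_h^k)^2\le L_h\,E\big[(D_{h+1}^k)^2\,\big|\,\mathcal F_h^k\big].
\]
Hence $\|T_h\|\le\sqrt{L_h}\,\|D_{h+1}\|$. By \eqref{eq:Z}, \eqref{eq:split} and the triangle inequality,
\begin{equation}\label{eq:rec}
\|D_h\|\le3CU_h+\sqrt{L_h}\,\|D_{h+1}\|\qquad(h\le H-2).
\end{equation}

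It remains to start the recursion. Since $U_H=0$, we have $\hat V_H^k(s)=V_H^{\pi^k}(s)$ unless $N_H^k(s,\pi_H^k(s))=0$. Lemma~\ref{lem}(b) thus gives
\[
(T_{H-1}^k)^2\le U_{H-1}^2\Pr\big(N_H^k(s_H^k,a_H^k)=0\,\big|\,\mathcal F_{H-1}^k\big).
\]
There are at most $SA\le C^2$ first visits at step $H$, so $\|T_{H-1}\|\le CU_{H-1}$. By \eqref{eq:Z} and \eqref{eq:split}, $\|D_{H-1}\|\le4CU_{H-1}$. Unrolling \eqref{eq:rec} yields
\[
\|D_1\|\le4C\sum_{h=1}^{H-1}U_h\sqrt{L_1\cdots L_{h-1}},
\]
and \eqref{eq:regret} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:C}

The simplification here is in Step 2. We compare the two possible values directly at $\lambda^*$, so no maximizer depending on the algorithm has to be located.

\medskip\noindent\textbf{Step 1: Constructing the instances.}
Put $\gamma=2/c_1\le1/2$, $p=1-\gamma$, $\bar H=\lfloor H/c_2\rfloor$ and $n=\bar HA^d$. Assumption~\ref{ass} gives $\bar H\ge d\ge2$, and so $\bar H\ge\frac23H/c_2$. It also gives $A^{d-1}=S-3-(S-4)/A\in[S/3,S]$. Consequently
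\begin{equation}\label{eq:n}
n\ge8,\qquad\frac{2SAH}{9c_2}\le n\le\frac{SAH}{c_2}\le\gamma K,\qquad\epsilon:=\frac14\sqrt{\frac{\gamma n}{K}}\le\frac\gamma4.
\end{equation}

The states are an initial waiting state, the $S-3$ nodes of a full $A$-ary tree of depth $d-1$, and two absorbing states called good and bad. At the waiting state, one designated action keeps the agent there at steps $h<\bar H$. In every other case the agent moves to the root. At an inner node, action $a$ leads to the $a$th child. From a leaf, the agent moves to the good or the bad state. The good state pays $M/(H-\bar H-d)\le1$ at each step $h>\bar H+d$, and all other rewards are zero.

A policy thus selects one of $n$ \emph{arms}, each consisting of a step in $\{d+1,\dots,d+\bar H\}$, a leaf and an action. In the MDP $\mathcal M_0$, every move from a leaf reaches the good state with probability $p$. In $\mathcal M_i$, this probability is raised to $p+\epsilon$ for arm $i$ only. An episode reveals just one Bernoulli outcome, so on these MDPs any algorithm is an $n$-armed bandit algorithm.

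\medskip\noindent\textbf{Step 2: Bounding the cost of a wrong arm.}
All other transitions are deterministic. A policy whose arm has success probability $q$ therefore has value
\[
F(q)=\sup_\lambda\big\{\lambda+q\,u(M-\lambda)+(1-q)\,u(-\lambda)\big\}.
\]
By \eqref{eq:foc} and concavity, $\lambda^*$ attains $F(p)$. Using the same point in $F(p+\epsilon)$ gives
\[
F(p+\epsilon)-F(p)\ge\epsilon G,\qquad\text{where}\quad G=u(M-\lambda^*)-u(-\lambda^*)\ge0.
\]
Let $N_i$ count the plays of arm $i$, and let $\mathbb P_i$ and $E_i$ denote the law of the bandit history and the expectation in $\mathcal M_i$. The regret in $\mathcal M_i$ is then at least $\epsilon G(K-E_i[N_i])$.

\medskip\noindent\textbf{Step 3: Bounding the number of correct plays.}
Choose an arm $i$ with $E_0[N_i]\le K/n$. For two Bernoulli bandits that differ only in arm $i$, the divergence decomposition \citep[Lemma 15.1]{LS} states that $\mathrm{KL}(\mathbb P_0,\mathbb P_i)=E_0[N_i]\,\mathrm{kl}(p,p+\epsilon)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. By $\log x\le x-1$ and \eqref{eq:n},
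\[
\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac Kn\cdot\frac{\epsilon^2}{(p+\epsilon)(\gamma-\epsilon)}\le\frac Kn\cdot\frac{8\epsilon^2}{3\gamma}=\frac16.
\]
Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. Hence $E_i[N_i]/K\le1/8+1/\sqrt{12}<1/2$. By Step 2 and \eqref{eq:n},
\[
\Reg(\mathcal M_i,\mathbf{algo},K)\ge\frac{\epsilon GK}2=\frac G8\sqrt{\gamma nK}\ge\frac{G}{12\sqrt{c_1c_2}}\sqrt{SAHK},
\]
as claimed. \qed

\end{document}
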